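# The Limit of Asynchronous Coordinate Descent for $L_1$-Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shotgun algorithm of Bradley et al. has linear speedup on up to about $d/\rho$ processors, where $d$ is the number of features and $\rho$ is the spectral radius of $A^TA$. Its analysis is synchronous, but its implementation is not. We determine how far the limit moves when processors run asynchronously with exponential update times. For the Lasso, linear speedup extends to order $d/\sigma$, where $\sigma\le\rho$ is the largest sum of squared correlations of one feature. We prove divergence for every design beyond the corresponding limit for the average feature. On one design, the threshold rises from at most $4\sqrt d$ to $(2/3+o(1))d$. On the same design, sparse logistic regression stalls for superpolynomially many updates with $O(d/\rho)$ processors. For general losses, therefore, the original limit stands.

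## 1. Introduction

Coordinate descent is a standard solver for the Lasso and for sparse logistic regression. Bradley et al. (2011) showed that about $d/\rho$ of its updates can be made at once without shortening them. Their implementation of this algorithm, *Shotgun*, drops the synchronization and communicates through a shared copy of $Ax$. They noticed that it sometimes converged well beyond the predicted limit. We ask what the limit is for asynchronous Shotgun.

Later theory has treated asynchrony as a source of error. Write $H=A^TA$ and $\sigma=\max_j\sum_kH_{jk}^2$. Following Liu and Wright (2015), Cheung, Cole and Tao (2018a) proved linear speedup with $O(\sqrt{d/\sigma})$ overlapping updates. They showed that this is tight for adversarial schedules (2018b). For random delays, the step-size conditions of Peng et al. (2016) allow constant steps only up to the same order. For linear systems, Avron et al. (2015) allow $O(d/\max_j\sum_k|H_{jk}|)$ overlapping updates; see also Carson and Ma (2026). None of these limits exceeds order $d/\rho$.

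We use the narrower model of Mitliagkas et al. (2016), in which update times are independent and exponential. They observed that the *expected* iterate of asynchronous gradient descent then follows a momentum recursion, and An et al. (2018) developed continuous-time approximations. Explicit momentum permits larger batches on quadratics (Garg and Dereziński, 2026). This suggests that random delays could raise Shotgun's limit. However, the mean recursion accounts for neither soft thresholding nor the noise which sets the true limit.

In Sec. 3, we prove that asynchronous Shotgun solves the Lasso with any $P<d/\sigma$ processors, and that its speedup is linear for $P\le d/(2\sigma)$. This is the square of the adversarial limit. We also prove a divergence bound for every design. When $\rho=o(d)$ and all features have the same sum of squared correlations, the two bounds match, including the leading constant. To our knowledge, this is the first guarantee for asynchronous coordinate descent with full steps beyond order $d/\rho$.

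In Sec. 4, we give one design on which the gain is of order $\sqrt d$ for the Lasso and at most a constant for logistic regression.

## 2. $L_1$-Regularized Loss Minimization

We minimize $F(x)=f(x)+\lambda\|x\|_1$ over $\mathbb R^d$, where $\lambda\ge0$ and
$$f(x)=\tfrac12\|Ax-y\|^2\ \ \text{(Lasso)}\qquad\text{or}\qquad f(x)=\sum_i\log\big(1+e^{-y_i(Ax)_i}\big)\ \ \text{(logistic)}.$$
Let $x^*$ be a minimizer and $F^*=F(x^*)$. Unmarked norms are Euclidean. The columns of $A$ have unit norm, so $H=A^TA$ has unit diagonal. Define
$$\sigma_j=\|He_j\|^2,\qquad \sigma=\max_j\sigma_j,\qquad \bar\sigma=\frac1d\sum_j\sigma_j .$$
Since $H^2\preceq\rho H$ and $\operatorname{tr}H^2\ge\rho^2$,
$$\max\{1,\rho^2/d\}\le\bar\sigma\le\sigma\le\rho .$$

### 2.1. Sequential and Synchronous Coordinate Descent

Let $S_\lambda(u)=\operatorname{sign}(u)\max\{|u|-\lambda,0\}$. Given a gradient $g$ of $f$, the update of weight $j$ adds
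$$\delta_j=S_{\lambda/\beta}(x_j-g_j/\beta)-x_j\tag{1}$$
to $x_j$, where $\beta=1$ for the Lasso and $\beta=1/4$ for logistic regression. We do not duplicate features.

*Shooting* updates one uniformly random weight at a time. After $T$ updates, its expected error is at most
$$\frac{d}{d+T}\Big(\frac\beta2\|x^{(0)}-x^*\|^2+F(x^{(0)})-F^*\Big)\tag{2}$$
(Shalev-Shwartz and Tewari, 2009; this form is from Lu and Xiao, 2015). Synchronous Shotgun makes $P$ updates per iteration from the same gradient. Its guarantee, which we quote only for comparison, is as follows.

**Theorem 2.1** (Bradley et al., 2011, up to constants). *If $x^{(0)}=0$ and $P-1$ is at most a small constant times $d/\rho$, the expected error after $T$ iterations is $O\big(d(\beta\|x^*\|^2+F(0))/(PT)\big)$.*

## 3. Asynchronous Coordinate Descent

A processor reads the shared vector $Ax$, updates one weight, and later adds the corresponding multiple of a column to the shared vector. We call this last operation a *commit*. The shared vector thus equals $A\hat x$, where $\hat x$ includes only committed increments. Weights are updated in the order of their reads, which resolves write conflicts.

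We assume that reads and commits are atomic, and that the times from read to commit are independent exponential variables of mean one. The next processor to commit is then uniform among those running, and it immediately reads again. This gives Alg. 1. A zero entry in the pool represents a processor waiting for its first read.

> **Algorithm 1: Asynchronous Shotgun**
>
> Set $x=\hat x=x^{(0)}$. Start with a pool of $P_0-1$ zero vectors.
> For $t=0,1,2,\dots$:
> 1. Draw $j$ uniformly. Compute $\delta_j$ by (1) with $g=\nabla f(\hat x)$.
> 2. Add $\delta_je_j$ to $x$, and insert it in the pool. The pool now has $P_t$ entries.
> 3. Remove a uniformly random entry $c$ from the pool, and add it to $\hat x$.
> 4. If $P_t<P$, insert a zero vector with probability $r$.

By default $P_0=P$ and $r=0$. Taking $P_0<P$ and $r>0$ lets processors join gradually.

For the rest of this section we consider the Lasso. Let $v=x-\hat x$ be the sum of the pool, and let $\delta$ be the vector of all $d$ candidate updates. The progress which update $j$ predicts is
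$$G_j(x_j,g_j)=\max_u\big\{-g_ju-\tfrac12u^2-\lambda|x_j+u|+\lambda|x_j|\big\}.\tag{3}$$
The maximum is attained at $u=\delta_j$. Write $G=\sum_jG_j$. Since $\nabla f(x)=g+Hv$,
$$F(x+\delta_je_j)-F(x)=\underbrace{-G_j}_{\text{predicted progress}}+\underbrace{\delta_j(Hv)_j}_{\text{interference}}.\tag{4}$$

When $P\gg d/\rho$, interference can greatly exceed progress. However, the next commit changes $g$ by about $Hv/P$ on average, and so changes $G$ by about $-\delta^THv/P$. Interference therefore telescopes over time. What remains is the second-order effect of a *single* commit, which is governed by $\sigma$.

### 3.1. Convergence Analysis

**Theorem 3.1.** *Run Alg. 1 on any Lasso problem, with $P\sigma/d+r<1$. For every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbf E F(x^{(t)})-F^*\le\frac dT\left(\frac12\|x^{(0)}-x^*\|^2+\frac{5\,(1+P_0\rho/d)}{1-P\sigma/d-r}\big(F(x^{(0)})-F^*\big)\right).$$

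By convexity, the bound holds for the averaged iterate. It also shows that the expected errors are summable, so $\mathbf EF(x^{(t)})\to F^*$ for every fixed $P<d/\sigma$.

Joining gradually removes $\rho$ from the bound. Take $P_0=1$, $r=1/4$ and $P\le d/(2\sigma)$. The coefficient of $F(x^{(0)})-F^*$ is then at most 40, so we recover the sequential bound (2) up to a constant for $T\ge d$. A step has mean duration $1/P_t$, and each level below $P$ lasts four steps on average. Hence $T$ steps take expected time at most $T/P+4(1+\ln P)$. The speedup is linear, apart from a logarithmic start-up time.

To prove the theorem, we first show that $G$ responds smoothly to the gradient, even when a weight has just changed.

**Lemma 3.2.** *We have $G_j(x_j,g_j)\ge\delta_j^2/2$. Moreover, for $x_j'\in\{x_j,\,x_j+\delta_j\}$ and all $h\in\mathbb R$,*
$$G_j(x_j',g_j+h)\le G_j(x_j,g_j)-\delta_jh+\tfrac12h^2 .$$

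**Proof.** The expression in (3) is 1-strongly concave in $u$. So for all $u$,
$$-g_ju-\tfrac12u^2-\lambda|x_j+u|+\lambda|x_j|\le G_j-\tfrac12(u-\delta_j)^2.\tag{5}$$
Taking $u=0$ gives the first claim. Subtracting $hu$ and maximizing over $u$ gives the case $x_j'=x_j$.

If $x_j'=x_j+\delta_j$, optimality in (3) says that $-(g_j+\delta_j)$ is a subgradient of $\lambda|\cdot|$ at $x_j'$. Therefore
$$G_j(x'_j,g_j+h)\le\max_u\{(\delta_j-h)u-\tfrac12u^2\}=\tfrac12(\delta_j-h)^2 .$$
Now apply the first claim. ∎

**Proof of Theorem 3.1.** Condition on the state at the start of step $t$, and mark values after the step with $+$. Define
$$J=\tfrac1d\,\delta^TH(v+\delta/d),\qquad K=\tfrac12v^THv,\qquad D=\tfrac12\|x-x^*\|^2 .$$
Note that $\delta^THv/d\le J$. We bound the changes in $F$, $G$, $K$ and $D$.

*Objective.* Averaging (4) over $j$ gives
$$\mathbf EF^+\le F-G/d+J.\tag{6}$$

*Predicted progress.* We have $g^+=g+Hc$ and $\mathbf Ec=(v+\delta/d)/P_t$. The vector $c$ has at most one nonzero entry, so $\|Hc\|^2\le\sigma\|c\|^2$. Summing Lemma 3.2 over coordinates gives $G^+\le G-\delta^THc+\frac\sigma2\|c\|^2$. Thus
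$$J\le\frac{P_t}d\,(G-\mathbf EG^+)+\frac{P\sigma}{2d}\,\mathbf E\|c\|^2.\tag{7}$$

*Pending updates.* Let $w=v+\delta_je_j$ and $\tilde K=\frac12\mathbf E\,w^THw$. Then
$$\tilde K=K+\frac{\delta^THv}d+\frac{\|\delta\|^2}{2d}\le K+J+\frac Gd .$$
Since $v^+=w-c$ and $\mathbf E[c\mid j]=w/P_t$, we have $\mathbf EK^+=(1-2/P_t)\tilde K+\frac12\mathbf E\|c\|^2$. Multiply by $1+1/P_t$, and use $1\le P_t\le d$, to get
$$(1+1/d)\,\mathbf EK^+\le K+J+G/d+\mathbf E\|c\|^2.\tag{8}$$

*Distance.* Sum (5) with $u=x_j^*-x_j$:
$$\tfrac12\|x+\delta-x^*\|^2-D\le G-g^T(x-x^*)-\lambda\|x\|_1+\lambda\|x^*\|_1 .$$
The left side equals $d(\mathbf ED^+-D)$. Also, $f(x)=f(\hat x)+g^Tv+K$ and $f(x^*)\ge f(\hat x)+g^T(x^*-\hat x)$. Hence $g^T(x-x^*)\ge f(x)-f(x^*)-K$, and
$$(F-F^*)/d\le D-\mathbf ED^++G/d+K/d.\tag{9}$$

*Summation.* Now take full expectations. Put
$$\mathcal G=\frac1d\sum_{t<T}\mathbf EG^{(t)},\qquad \mathcal J=\sum_{t<T}\mathbf EJ^{(t)},\qquad \Delta_0=F(x^{(0)})-F^* .$$
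Each increment is committed at most once, so
$$\sum_{t<T}\mathbf E\|c^{(t)}\|^2\le\frac1d\sum_{t<T}\mathbf E\|\delta^{(t)}\|^2\le2\mathcal G .$$
At $t=0$ the gradient is current. Smoothness of $f$ and convexity of the penalty give $F(x+\delta/\rho)\le F(x)-G/\rho$, so $G^{(0)}\le\rho\Delta_0$.

Sum (7) by parts. The coin which sets $P_t-P_{t-1}$ is tossed after $G^{(t)}$ is determined, so $\mathbf E[(P_t-P_{t-1})G^{(t)}]\le r\,\mathbf EG^{(t)}$. We obtain
$$\mathcal J\le(P_0\rho/d)\,\Delta_0+(r+P\sigma/d)\,\mathcal G .$$
Summing (6) gives $\mathcal G\le\Delta_0+\mathcal J$. Therefore both $\mathcal G$ and $\mathcal J$ are at most
$$V=\frac{(1+P_0\rho/d)\,\Delta_0}{1-P\sigma/d-r}.$$
Since $K^{(0)}=0$, summing (8) gives $\frac1d\sum_{t\le T}\mathbf EK^{(t)}\le\mathcal J+3\mathcal G\le4V$. Finally, summing (9) gives $\frac1d\sum_{t<T}(\mathbf EF(x^{(t)})-F^*)\le D^{(0)}+5V$. ∎

### 3.2. A Lower Bound for Every Design

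We next bound how far Theorem 3.1 can be improved. Let $a_1,\dots,a_d$ be the eigenvalues of $H/d$. They sum to one. Define
$$P^\dagger=1+\Big(\sum_i\frac{a_i^2}{1+a_i}\Big)^{-1}\ \le\ 1+\frac{d+\rho}{\bar\sigma}.$$
The inequality follows from $\sum_ia_i^2=\bar\sigma/d$ and $a_i\le\rho/d$.

**Theorem 3.3.** *Fix any design $A$, any $\lambda\ge0$, and any $P>P^\dagger$. There is a response $y$, proportional to one column of $A$, for which Alg. 1 with $P_0=P$ and $x^{(0)}=0$ diverges exponentially in expectation:*
$$\limsup_{t\to\infty}\big(\mathbf EF(x^{(t)})\big)^{1/t}>1 .$$

If all $\sigma_j$ are equal, the threshold lies between $d/\sigma$ and $1+(1+\rho/d)\,d/\sigma$. More generally, it is $\Theta(d/\sigma)$ whenever $\sigma=O(\bar\sigma)$.

We first treat $\lambda=0$. As is standard for linear systems with multiplicative noise (Lu and Skelton, 2002), we reduce mean-square stability to a gain matrix. Here that matrix is symmetric, so one test vector bounds its top eigenvalue for every design.

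**Lemma 3.4.** *Let $\lambda=0$, $x^{(0)}=0$ and $P_0=P>P^\dagger$. There are $s>1$ and an index $j$ such that $\sum_ts^{-t}\,\mathbf E\|g^{(t)}\|^2=\infty$ when $y=Ae_j$.*

**Proof.** Put $\alpha=1/P$ and $B=H/d$. Let $h_p$ be $H$ times the $p$th pool entry. At the start of a step, define
$$X=\mathbf E\,gg^T,\quad Y=\mathbf E\sum_pgh_p^T,\quad N=\mathbf E\sum_{p\ne p'}h_ph_{p'}^T,\quad W=\mathbf E\sum_ph_ph_p^T,$$
and let $q$ be the diagonal of $X$. The new entry has $h=-g_jHe_j$. After its insertion, the last three moments are
$$\tilde Y=Y-XB,\qquad\tilde N=N-BY-Y^TB,\qquad\tilde W=W+d\,B\operatorname{Diag}(q)B .$$
The commit moves one uniform entry from the pool to $g$. Thus
$$\begin{aligned}X^+&=X+\alpha(\tilde Y+\tilde Y^T+\tilde W),&\quad N^+&=(1-2\alpha)\tilde N,\\ Y^+&=(1-\alpha)\tilde Y+\alpha\tilde N,&W^+&=(1-\alpha)\tilde W.\end{aligned}$$
This recursion is linear. Initially $X=X^{(0)}$ and $Y=N=W=0$.

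*Solving the recursion.* Fix $s>1$, and suppose the series in the lemma converges. Every pool entry comes from an earlier gradient, so the discounted sums of all four moments converge. From now on, $X$ denotes $\sum_ts^{-t}X^{(t)}$, and likewise for the other symbols.

Work in an orthonormal eigenbasis $u_1,\dots,u_d$ of $H$. Fix a pair $(i,k)$ and write
$$a=a_i,\quad b=a_k,\quad \tau=s-1+\alpha,\quad \nu=(s-1+2\alpha)/s .$$
Let $u_{ik}$ be the entrywise product of $u_i$ and $u_k$. The recursion becomes
$$\begin{aligned}
\tau Y_{ik}&=-(1-\alpha)bX_{ik}+\alpha\tilde N_{ik},&\quad \nu\tilde N_{ik}&=-aY_{ik}-bY_{ki},\\
\tau Y_{ki}&=-(1-\alpha)aX_{ik}+\alpha\tilde N_{ik},& \tau\tilde W_{ik}&=s\,d\,ab\;u_{ik}^Tq,
\end{aligned}$$
$$(s-1)X_{ik}-sX^{(0)}_{ik}=\alpha\big(Y_{ik}+Y_{ki}-(a+b)X_{ik}+\tilde W_{ik}\big).$$
Eliminating $Y$ gives $(\nu\tau+\alpha(a+b))\tilde N_{ik}=2(1-\alpha)abX_{ik}$. Multiplying the last equation by $\tau$ and substituting then gives
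$$Q_{ik}(s)\,X_{ik}=\alpha sd\,ab\;u_{ik}^Tq+\tau sX^{(0)}_{ik},\tag{10}$$
where
$$Q_{ik}(s)=\tau(s-1)+\alpha s(a+b)-\frac{4\alpha^2(1-\alpha)ab}{\nu\tau+\alpha(a+b)}\ \ge\ \tau(s-1)+\alpha^2(a+b).$$
The inequality uses $4ab\le(a+b)^2$.

*The gain matrix.* Define the symmetric matrix
$$M(s)=\sum_{i,k:\ a_ia_k>0}\frac{\alpha sd\,a_ia_k}{Q_{ik}(s)}\;u_{ik}u_{ik}^T .$$
It is continuous on $[1,\infty)$ and tends to zero as $s\to\infty$. We have $Q_{ii}(1)=2\alpha^2a_i(1+a_i)/(\alpha+a_i)$. Also, $\mathbf 1^Tu_{ik}$ is one if $i=k$ and zero otherwise. Hence
$$\frac{\mathbf 1^TM(1)\mathbf 1}d=\sum_i\frac{a_i(1+Pa_i)}{2(1+a_i)}=\frac12+\frac{P-1}2\sum_i\frac{a_i^2}{1+a_i}>1 .$$
By continuity of the top eigenvalue, there are $s>1$ and $\xi\ne0$ with $M(s)\xi=\xi$.

Suppose that, for this $s$, the series converges for every $j$. The run with $y=Ae_j$ has $X^{(0)}=He_je_j^TH$. By linearity, (10) also holds for the signed combination of these runs with
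$$X^{(0)}=\frac{\alpha}{\tau d}\,H\operatorname{Diag}(\xi)H .$$
Its right side is then $\alpha sd\,ab\;u_{ik}^T(q+\xi)$. Since $q=\sum_{i,k}X_{ik}u_{ik}$, we get $q=M(s)(q+\xi)$. Taking the inner product with $\xi$ gives $\|\xi\|^2=0$, a contradiction. ∎

**Proof of Theorem 3.3.** Let $\gamma_t$ be the largest value of $(\mathbf E\|g^{(t)}\|^2)^{1/2}$ among the $d$ runs with $\lambda=0$ and $y=Ae_j$. Fix $1<\theta<\sqrt s$. By Lemma 3.4, $\gamma_t\theta^{-t}$ is unbounded, so it reaches a new maximum infinitely often. At each such time,
$$\gamma_t\ge\theta^t\qquad\text{and}\qquad\sum_{k<t}\gamma_k\le\frac{\gamma_t}{\theta-1}.$$
Choose an index $j$ which attains $\gamma_t$ at infinitely many of these times. Run the Lasso with $y=CAe_j$, where $C=1+\lambda/(\theta-1)$.

By (1), an update of weight $i$ equals $-g_i+\zeta$ with $|\zeta|\le\lambda$. The part $\zeta$ enters the gradient at commit time, as an impulse $\zeta He_i$. For fixed random choices, the remaining dynamics are linear. So $g^{(t)}$ is the gradient of the run with $\lambda=0$, plus the responses to these impulses.

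Each response starts with a pool of zeros and is driven by fresh random choices. Conditionally on the past, its second moment after $k$ steps is therefore at most $\lambda^2\gamma_k^2$. At the selected times, Minkowski's inequality gives
$$(\mathbf E\|g^{(t)}\|^2)^{1/2}\ge C\gamma_t-\lambda\sum_{k<t}\gamma_k\ge\theta^t .$$
Finally, $\|\delta^{(t)}\|\ge\|g^{(t)}\|-\lambda\sqrt d$, and
$$\tfrac1d\,\mathbf E\|\delta^{(t)}\|^2=\mathbf E\|A(x^{(t+1)}-x^{(t)})\|^2\le4\,\mathbf EF(x^{(t+1)})+4\,\mathbf EF(x^{(t)}).\qquad∎$$

### 3.3. Beyond $L_1$

The proof of Theorem 3.1 applies to any separable closed convex penalty which is finite at $x^{(0)}$, with $S_\lambda$ replaced by its proximal map. It also allows a linear term in $f$, provided a minimizer exists. It thus covers nonnegative least squares and the box-constrained dual of the support vector machine.

The proof does need $f$ to be quadratic, because the same matrix $H$ must appear in (4) and (7). Sec. 4.2 shows that the theorem fails for the logistic loss.

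## 4. Examples

We use one design for both losses. Let $d\ge16$ be even, let $0<\eta\le1/2$, and put
$$\mu=d^{-1/2},\qquad\varepsilon^2=\frac{\mu}{2(1+\eta^2)},\qquad\omega^2=\frac{1-\mu}2 .$$
Half of the features have type $b(j)=b_1=(1,\eta)$, and half have type $b(j)=b_2=(-\eta,1)$. Let $A_0\in\mathbb R^{(2+d)\times d}$ have columns $(\varepsilon b(j),\,\omega e_j)$. Let $A$ consist of two copies of $A_0$, one above the other.

The columns of $A$ have unit norm. Two distinct columns have inner product $\mu$ if their types agree, and zero otherwise. So $H$ has eigenvalues $\rho$ and $1-\mu$, and
$$\rho=\tfrac12\sqrt d+1-\mu,\qquad\sigma=\bar\sigma=\tfrac32-\tfrac1d .$$

### 4.1. Lasso

By Theorems 3.1 and 3.3, the asynchronous threshold is $\frac23d+O(\sqrt d)$. With $\lambda=0$, synchronous Shotgun multiplies $\mathbf Ex-x^*$ by $I-PH/d$ in each iteration. It is therefore unstable for $P\ge4\sqrt d$. A step size does not close this gap.

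**Theorem 4.1.** *There is a problem on this design, with $\lambda=0$ and $F(0)-F^*=1$, on which asynchronous Shotgun reaches expected error $1/4$ from $x=0$ in expected time $O(\log d)$. Synchronous Shotgun, with any $P$ and any fixed step size, needs at least $\sqrt d/16$ iterations.*

**Proof.** Take unit eigenvectors $u,u'$ for $\rho$ and $1-\mu$. Let $x^*=u/\sqrt\rho+u'/\sqrt{1-\mu}$ and $y=Ax^*$. Then $F(0)=1$, $F^*=0$ and $\|x^*\|^2\le3$.

Apply Theorem 3.1 with $P=\lfloor d/3\rfloor$, $P_0=1$, $r=1/4$ and $T=166d$. The averaged iterate has expected error at most $1/4$. The expected time is at most $T/P+4(1+\ln P)=O(\log d)$.

For the synchronous algorithm, let $h$ be $P/d$ times the step size. By Jensen's inequality,
$$\mathbf EF(x^{(T)})\ge\tfrac12(1-h\rho)^{2T}+\tfrac12\big(1-h(1-\mu)\big)^{2T}.$$
If this is at most $1/4$, the first term forces $0<h<2/\rho$. The second term is then at least $\frac12(1-4T/\rho)$, so $T\ge\rho/8$. ∎

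### 4.2. Sparse Logistic Regression

Label the first copy of $A_0$ with $+1$ and the second with $-1$. Let $\lambda=\varepsilon$. Then
$$F(x)-F(0)=2\sum_i\log\cosh\big((A_0x)_i/2\big)+\lambda\|x\|_1,\tag{11}$$
so $x^*=0$.

**Theorem 4.2.** *There are constants $\eta$ and $C$, and starting points with $\|x^{(0)}-x^*\|^2+F(x^{(0)})-F^*=O(1)$, such that the following holds. Run Alg. 1 with $P_0=P=\lceil C\sqrt d\rceil$. For every fixed integer $m\ge1$, with probability tending to one as $d\to\infty$,*
$$F(x^{(t)})-F^*\ge1\qquad\text{for all }t\le d^m .$$

Here $P=O(d/\rho)$. From the same start, Shooting reaches any constant expected error in $O(d)$ updates, by (2).

The margins of the first two rows move like a damped particle in the plane. The logistic loss saturates, and the $L_1$ threshold then leaves only one feature type active in each quadrant. The resulting force circulates around the optimum. It is close to the field $\phi_0$ which equals
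$$(-1,0),\quad(0,-1),\quad(1,0),\quad(0,1)$$
in the first through fourth open quadrants. We first show that the limiting system
$$\dot X=Z-X,\qquad\dot Z=\phi_0(X)\tag{12}$$
keeps circling under small perturbations.

Let $\mathcal T$ consist of the states $X=(\ell,0)$, $Z=X+(u,w)$ with
$$\tfrac1{100}\le\ell\le1,\qquad0\le u\le1,\qquad\tfrac18\le w\le1,\tag{13}$$
together with their rotations by multiples of $90^\circ$.

Call a continuous path $(X,Z)$ on $[0,5]$ an *$\iota$-orbit* if, for all $\tau\in[0,5]$,
$$\Big\|X(\tau)-X(0)-\int_0^\tau(Z-X)\Big\|\le\iota,\qquad\Big\|Z(\tau)-Z(0)-\int_0^\tau\psi\Big\|\le\iota .$$
Here $\psi$ is some measurable function with $\|\psi\|\le2$, and with $\|\psi-\phi_0(X)\|\le\iota$ whenever $|X_1|,|X_2|\ge\iota$.

**Lemma 4.3.** *There is $\iota\in(0,1]$ with the following property. Every $\iota$-orbit which starts in $\mathcal T$, or at $X=Z=(\frac12,\frac12)$, is in $\mathcal T$ at some time $\tau\in[\frac1{10},5]$. Up to that time, $\|Z\|_\infty\ge\frac1{10}$.*

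**Proof.** We first solve (12) from a state (13). The system is invariant under rotation by $90^\circ$, so this covers all of $\mathcal T$. The path enters the first quadrant, where
$$Z=(\ell+u-\tau,\ w),\qquad X=\big(\ell+u-\tau+1-(1+u)e^{-\tau},\ \ w(1-e^{-\tau})\big).$$
In particular, $\|Z\|_\infty\ge1/8$. The function $X_1$ is concave and has one positive zero $\tau_1$, which it crosses transversally. Rotating the state at $\tau_1$ back by $90^\circ$ gives the parameters
$$\ell'=w(1-e^{-\tau_1}),\qquad u'=we^{-\tau_1},\qquad w'=1-(1+u)e^{-\tau_1}.$$
All three lie in $(0,1)$, and $\tau_1=\ell+u+w'<3$. Moreover,
$$(1-w')e^{w'}=(1+u)e^{-u-\ell}\le e^{-1/100}<\tfrac78e^{1/8}.$$
The function $(1-w)e^w$ is decreasing on $(0,1)$, so $w'>1/8$. It follows that $\tau_1>1/8$ and $\ell'\ge ww'>1/64$. Thus $(\ell',u',w')$ satisfies (13) strictly.

From $X=Z=(\frac12,\frac12)$, the second coordinates stay at $\frac12$. The first coordinates follow the formulas above with $\ell=\frac12$ and $u=0$. The path reaches $\mathcal T$ before time $3/2$, and it satisfies (13) strictly at the next crossing, before time $9/2$.

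Now suppose the lemma fails, and take counterexamples with $\iota\to0$. By Grönwall's inequality they are uniformly bounded, and each is within $O(\iota)$ of a path with a fixed Lipschitz constant. So a subsequence converges uniformly to a Lipschitz path with an allowed starting point. The limit satisfies $\dot X=Z-X$ everywhere, and $\dot Z=\phi_0(X)$ off the axes.

The limiting $X$ is continuously differentiable, so its transversal crossings occur at isolated times. It is therefore the path computed above. By the intermediate value theorem, late members of the subsequence meet the same axis near the crossing at which (13) is strict. There they lie in $\mathcal T$, and until then $\|Z\|_\infty\ge1/10$. This is a contradiction. ∎

**Proof of Theorem 4.2.** We use the classical method of approximating a Markov chain by a differential equation (Kurtz, 1970). Hidden constants may depend on $\eta$, $C$ and $m$.

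*Step 1: Rescaling.* Put $z=x/(4\varepsilon)$, $\hat z=\hat x/(4\varepsilon)$, and
$$Z=\frac2{\eta P}\sum_jb(j)z_j,\qquad X=\frac2{\eta P}\sum_jb(j)\hat z_j,\qquad\Gamma=\varepsilon^2\eta P .$$
Then $C\eta/4\le\Gamma=O(1)$, and the first two entries of $A_0x/2$ are $\Gamma Z$. With $\tanh$ acting entrywise, the update (1) is
$$z_j\leftarrow S_1\big(z_j-\varphi(\hat z_j)-b(j)^T\tanh(\Gamma X)\big),\qquad\varphi(u)=\frac\omega\varepsilon\tanh(2\omega\varepsilon u).\tag{14}$$
We have $|\varphi(u)|\le|u|$ and $\varphi(u)=u+O(\mu(|u|+|u|^3))$.

Call an update *clean* if no increment of the same weight is pending. Then $\hat z_j=z_j$, so the new value is
$$\chi_j(X)+O\big(\mu(|z_j|+|z_j|^3)\big),\qquad\chi_j(X)=-S_1\big(b(j)^T\tanh(\Gamma X)\big).\tag{15}$$
Note that $|\chi_j|\le\eta$. Define
$$\phi(X)=-\frac1\eta\sum_{i=1,2}b_i\,S_1\big(b_i^T\tanh(\Gamma X)\big).$$
Since $b_1\perp b_2$, we have $\|\phi\|\le2$.

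Take $\iota$ from Lemma 4.3 and set $\eta=\iota/2$. In the first quadrant, the term with $b_2$ vanishes. As $\Gamma\to\infty$, the other term tends to $-b_1$ uniformly on $X_1,X_2\ge\iota$. The other quadrants follow by rotation. We may therefore fix $C$ so large that $\|\phi-\phi_0\|\le\iota$ whenever $|X_1|,|X_2|\ge\iota$, and also $2\log\cosh(\Gamma/10)\ge1$.

Start from
$$z_j=\frac{\eta P}{d(1+\eta^2)}\,b(j)^T(\tfrac12,\tfrac12).$$
Then $X=Z=(\frac12,\frac12)$ and $|z_j|\le P/d$. Hence $\|x^{(0)}\|^2=O(d^{-1/2})$ and $\lambda\|x^{(0)}\|_1=O(1)$. By (11), $F(x^{(0)})-F^*=O(1)$.

*Step 2: The weights stay bounded.* Let $L=P\lceil\log^2d\rceil$ and $R=4m+6$. Call a step a *repeat* if its index was drawn in the preceding $L$ steps. With probability $1-o(1)$, the following hold during the first $d^m+6P$ steps. Each claim uses a union bound over the starting step.

- Every increment is committed within $L$ steps. A given increment fails with probability at most $e^{-\log^2d}$. Consequently, every update which is not a repeat is clean.
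- Any $6P$ consecutive steps contain at most $d^{1/4}$ repeats. The count is dominated by a binomial variable of mean $6PL/d=O(\log^2d)$.
- After any update of a weight, its next $R$ updates contain at most $2m+2$ repeats. The gaps between these updates are independent, and each is at most $L$ with probability at most $L/d$. The failure probability is thus at most $2^R(L/d)^{2m+3}=o(d^{-m})$.

Split those $R$ updates into $2m+3$ successive pairs. In at least one pair, both updates are clean.

Call a clean update a *reset* if it finds $|z_j|\le1$. The first update of each weight is a reset. From a reset onward, let $U$ be one plus the sum of the absolute increments of $z_j$. Then $U$ bounds both $|z_j|$ and $|\hat z_j|$. By (14), an increment has size at most $|\hat z_j|+3$, so each update at most doubles $U+3$. Thus $U\le2^{R+2}$ for $R$ updates.

For large $d$, (15) shows that the first update of a clean pair leaves $|z_j|\le1$. The second is then another reset, at most $R$ updates after the last one. By induction, $|z_j|,|\hat z_j|\le2^{R+2}$ throughout.

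*Step 3: Following the limiting system.* Stop the process if this bound is ever violated. Until then, each step changes $X$ and $Z$ by $O(1/P)$.

Compare the increment of $Z$ with $\frac2{\eta P}b(j)(\chi_j(X)-z_j)$. They differ by $O(\mu/P)$ at clean steps, by (15), and by $O(1/P)$ at other steps. The conditional mean of the comparison term is
$$\phi(X)/P-Z/d .$$
Given the insertion in line 2 of Alg. 1, the conditional mean of the increment of $X$ is $(Z^+-X)/P$.

Apply Azuma's inequality to the deviations from these two means. Over any given interval of at most $6P$ steps, they sum to at most $d^{-1/8}$ in norm, except with probability $\exp(-\Omega(d^{1/4}))$. A union bound covers all such intervals.

Assign step $t$ the time $t/P$, and interpolate linearly. Consider a time interval of length 5 which starts by step $d^m$ with $\|X\|,\|Z\|\le3$. Both vectors remain $O(1)$ on it. The terms $Z/d$ contribute $O(P/d)$, clean steps contribute an error $O(\mu)$, and repeats contribute $O(d^{1/4}/P)$. Since $\phi$ is $O(1)$-Lipschitz, replacing sums by integrals costs $O(1/P)$. All these errors tend to zero. For large $d$, the path on every such interval is thus an $\iota$-orbit with $\psi=\phi(X)$.

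The initial state and all states in $\mathcal T$ satisfy $\|X\|,\|Z\|\le3$. Applying Lemma 4.3 repeatedly gives $\|Z\|_\infty\ge1/10$ through step $d^m$. By (11), $F(x^{(t)})-F^*\ge2\log\cosh(\Gamma/10)\ge1$. ∎

## 5. Discussion

With exponential update times, Shotgun's parallelism on the Lasso is governed by squared correlations. The limit lies between $d/\sigma$ and $1+(d+\rho)/\bar\sigma$, and it can be of order $(d/\rho)^2$. No such gain can be guaranteed for the whole class of losses in Bradley et al., because logistic regression can fail at $O(d/\rho)$.

The gain depends on the timing model, which includes occasional very fast updates. If every update has the same duration and starts are staggered, then for $\lambda=0$ the mean error along the top eigenvector obeys $e_{t+1}=e_t-(\rho/d)e_{t-P+1}$. This recursion is unstable once $(2P-1)\rho/d>\pi$ (Levin and May, 1976). We also do not model partly completed commits.

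Nor does asynchrony fully explain the experiment which prompted our question. The single-pixel camera design in Bradley et al. has $d=4096$ and $\rho=2047.8$, which gives $P^\dagger<7.01$. Their convergence with eight processors must therefore rest on something else, such as the particular response, the pathwise warm starts, or the difference between typical and expected behavior.

We leave open the exact limit when $\sigma\gg\bar\sigma$, the threshold for almost sure convergence, and whether Theorem 4.2 can be obtained from $x^{(0)}=0$.

## References

- An, J., Lu, J., and Ying, L. (2018). Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244.
- Avron, H., Druinsky, A., and Gupta, A. (2015). Revisiting asynchronous linear solvers: Provable convergence rate through randomization. *J. ACM* 62(6).
- Bradley, J. K., Kyrola, A., Bickson, D., and Guestrin, C. (2011). Parallel coordinate descent for $L_1$-regularized loss minimization. *ICML*.
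- Carson, E. and Ma, Y. (2026). Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605.
- Cheung, Y. K., Cole, R., and Tao, Y. (2018a). Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.
- Cheung, Y. K., Cole, R., and Tao, Y. (2018b). Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. arXiv:1811.05087.
- Garg, S. and Dereziński, M. (2026). Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.
- Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7.
- Levin, S. A. and May, R. M. (1976). A note on difference-delay equations. *Theor. Popul. Biol.* 9.
- Liu, J. and Wright, S. J. (2015). Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM J. Optim.* 25.
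- Lu, J. and Skelton, R. E. (2002). Mean-square small gain theorem for stochastic control: Discrete-time case. *IEEE Trans. Automat. Control* 47.
- Lu, Z. and Xiao, L. (2015). On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152.
- Mitliagkas, I., Zhang, C., Hadjis, S., and Ré, C. (2016). Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774.
- Peng, Z., Xu, Y., Yan, M., and Yin, W. (2016). On the convergence of asynchronous parallel iteration with unbounded delays. arXiv:1612.04425.
- Shalev-Shwartz, S. and Tewari, A. (2009). Stochastic methods for $\ell_1$ regularized loss minimization. *ICML*.
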